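# A Study of Bellman Residual Minimization in the Continuous Case: The Sharp Time-Step Condition for Finite Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the residual of a Hamilton-Jacobi-Bellman (HJB) equation may fail to give the value function, because every *generalized solution* has residual zero. Munos (2000) observed that discretizing time removes these solutions, and warned that the passage to the limit needs care. We determine when that passage is valid for finite elements on a regular triangulation of the torus, in dimension $d\ge2$.

Let $\delta$ be the mesh size and $\tau$ the time step. We consider deterministic discounted problems whose velocities cover a ball around zero, whose time-discretized value functions are uniformly semiconvex, and whose data are $C^2$ for the optimal controls. The global minimizers of the $L^p$ Bellman residual converge to the value function for every problem of this class if and only if $\delta^{p+1-d}/\tau^p\to0$. For least squares, the condition is $\tau\gg\sqrt\delta$ in the plane, and no vanishing time step satisfies it when $d\ge3$.

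Necessity comes from an explicit problem in which some controls, never optimal, have merely Lipschitz reinforcements. When $p>d-1$ and the above ratio is large but bounded, we also prove failure for an open set of $C^2$ reinforcements with a quadratic control cost.

**Keywords:** reinforcement learning, Bellman residual, viscosity solutions, finite element methods, lower bounds

## 1. Introduction

Residual methods for Reinforcement Learning (RL) select, in a class of functions, one that violates the Bellman equation least on average (Baird, 1995). In continuous time they meet an obstacle described in Section 3.1 of Munos (2000) and studied numerically by Munos, Baird, and Moore (1999). Many functions satisfy the HJB equation almost everywhere, and an integrated residual cannot distinguish them from the value function $V$.

With a time step $\tau>0$, the Bellman operator is a contraction. Only one continuous function then has residual zero, and it tends to $V$ as $\tau\to0$. Munos proves convergence for schemes that impose the Bellman equation *at the vertices* of a mesh whose size $\delta$ is comparable to $\tau$. We ask whether convergence extends to methods that minimize the residual *over the whole state-space*, allowing any relation between $\tau$ and $\delta$.

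The answer depends on two costs, both measured by the integral of the $p$-th power of the residual.

- A **kink** of $V$ that cuts across the mesh costs about $\delta^{p+1}/\tau^p$.
- A **false goal**, made by raising the value at a single vertex, costs about $\delta^d$. The maximization over controls finds this vertex, and its influence spreads over a region of fixed size.

We prove that the ratio of these costs decides convergence. When it tends to zero the minimizers converge. When it is large, there is a problem for which the minimizers accumulate only at generalized solutions different from $V$.

Several earlier works show that a small residual need not imply a small error. Bounds in $L^p$ for Markov decision processes require concentration coefficients (Munos, 2007), which are typically infinite for deterministic dynamics. Instability of averaged residuals is studied by Fujimoto et al. (2022) and Li et al. (2024). The closest result of this kind is that of Wang et al. (2022): for certain second-order HJB equations, stability in $L^p$ requires $p$ to grow with the dimension. Lee and Yang (2026) give a poor global minimizer for a fixed, misspecified class of functions. Our negative results concern *exact global minimizers over spaces that become dense*. This requires a lower bound on the residual of every function of the space that is close to $V$. The situation resembles the Lavrentiev phenomenon for finite elements (Ball & Knowles, 1987).

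On the positive side, Guermond and Popov (2008) obtain convergence of $L^1$ minimization by adding an entropy term. Esteve-Yagüe, Tsai, and Massucco (2024) and Bokanowski, Esteve-Yagüe, and Tsai (2026) minimize residuals of monotone difference schemes, which can vanish exactly on a grid; see also Esteve-Yagüe, Tsai, and Osher (2026). Our operator is monotone too. The examples below show that this is insufficient when its residual is integrated over the state-space and minimized over finite elements.

*Section 2* gives the formalism. *Section 3* states the convergence theorem, proved in Appendix A. *Section 4* presents the counter-examples, proved in Appendices B and C, and deduces the necessary and sufficient condition.

## 2. A formalism for residual minimization

### 2.1. The control problem

The state-space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$, so boundary conditions play no part. Functions on it are viewed as periodic functions on $\mathbb R^d$. The control space $U$ is a compact metric space. The dynamics $f(x,u)$ and the reinforcement $r(x,u)$ are continuous, and Lipschitz in $x$ uniformly in $u$. For a discount factor $\gamma=e^{-\rho}\in(0,1)$, the value function is

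$$V(x)=\sup_{u(\cdot)}\int_0^\infty\gamma^t\,r(x(t),u(t))\,dt,\qquad \dot x=f(x,u),\quad x(0)=x.$$

It is the unique viscosity solution of

$$\rho V-\max_{u\in U}\,[DV\cdot f(x,u)+r(x,u)]=0\tag{1}$$

(see Bardi & Capuzzo-Dolcetta, 1997). A Lipschitz function satisfying (1) almost everywhere is called a *generalized solution*.

### 2.2. Discretization

Put $\beta=\gamma^\tau$. The Bellman operator underlying the finite element scheme of Munos (2000) is

$$TW(x)=\max_{u\in U}\,[\tau r(x,u)+\beta W(x+\tau f(x,u))].$$

It is monotone and contracts the uniform norm by the factor $\beta$. Its fixed point $V^\tau$ tends uniformly to $V$ as $\tau\to0$ (Barles & Souganidis, 1991).

Let $1/\delta$ be an even integer. The hyperplanes $x_i\in\delta\mathbb Z$ and $x_i-x_j\in\delta\mathbb Z$ cut the torus into the simplexes of the Kuhn triangulation. Let $X^\delta$ be the space of continuous functions that are polynomial on each simplex, up to a fixed degree, which may be any integer $\ge1$.

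*Definition 1.* Fix $1\le p<\infty$. The **residual** of $W$ and its **cost** are

$$R_W=\frac{W-TW}{\tau},\qquad E(W)=\int_{\mathbb T^d}|R_W|^p\,dx.$$

A **minimizer** is a global minimizer of $E$ over $X^\delta$. We set

$$\Lambda=\frac{\delta^{p+1-d}}{\tau^p},\qquad \sigma=\min(\tau,\delta).$$

Throughout, $\tau$ is small, and $c,C$ denote positive constants independent of $\tau$ and $\delta$.

### 2.3. Hypotheses

A function $Y$ is *semiconvex* with constant $\lambda$ if $Y+\lambda|x|^2/2$ is convex. Standard properties of such functions are in Cannarsa and Sinestrari (2004). We use two hypotheses.

- **(H1)** There is $c_0>0$ such that $f(x,U)$ contains the closed ball $B(0,c_0)$ for every $x$.
- **(H2)** For small $\tau$, the function $V^\tau$ is semiconvex with constant $C$. At every $x$, the maximum in $TV^\tau(x)$ is attained by some $u$ for which $f(\cdot,u)$ and $r(\cdot,u)$ have $C^2$ norms at most $C$.

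*Remark.* Hypothesis (H2) holds if $f$ and $r$ are uniformly $C^2$ in $x$ and $\rho>2L_f$, where $L_f$ is the Lipschitz constant of $f$. Indeed, the iterates $T^n0$ are uniformly Lipschitz, and their semiconvexity constants satisfy $\lambda_{n+1}\le\beta(1+\tau L_f)^2\lambda_n+C\tau$, as in Capuzzo-Dolcetta and Ishii (1984). If $f$ does not depend on $x$, every discount factor is allowed.

## 3. Convergence of the minimizers

**Theorem 1** (*Convergence*). *Assume* (H1) *and* (H2). *For small $\tau$, minimizers exist. If $\Lambda\le1$, every minimizer $W$ satisfies*

$$\|W-V^\tau\|_\infty\le C\Lambda^{1/(p+d)}.$$

*In particular, $W\to V$ uniformly when $\tau\to0$ and $\Lambda\to0$.*

### 3.1. Outline of the proof

By (H1), the residual of a finite element function cannot concentrate on a set much smaller than a simplex when $\tau\ge\delta$. A cost $o(\delta^d)$ therefore implies a uniformly small residual, and the contraction property applies. By (H2), some function of $X^\delta$ has cost $O(\Lambda\delta^d)$. The details are in Appendix A.

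## 4. Two counter-examples

In this section and in Appendices B and C, $\rho=1$. For a point of the torus, $|x|$ and $\|x\|_1$ denote its Euclidean and $\ell^1$ distances to the origin.

### 4.1. A circular wall

Choose a continuous function $\varphi\le0$ supported in $[1/10,3/10]$, smooth except at $1/5$, with $|\varphi'|\le2$ and

$$\varphi(1/5+t)=\varphi(1/5)+|t|+t^2/2\quad\text{for small }|t|.$$

Define

$$V_0(x)=\varphi(|x|),\qquad g=V_0-\tfrac12|DV_0|^2.$$

Near the sphere $S=\{|x|=1/5\}$, the function $g$ equals the constant $\varphi(1/5)-1/2$. It is therefore $C^\infty$. It is nonpositive and vanishes outside an annulus.

For $\tilde g\in C^2(\mathbb T^d)$, let $\mathcal P(\tilde g)$ be the problem

$$\dot x=v,\qquad |v|\le M_0,\qquad r(x,v)=\tilde g(x)-\tfrac12|v|^2.$$

Here $M_0\ge3$ is a constant fixed in Appendix C.1. This problem satisfies (H1) and (H2).

The value function of $\mathcal P(g)$ is $V_0$. To see this, note that $|DV_0|$ extends to a Lipschitz function, which gives $TV_0\le V_0+C\tau^2$. Since $V_0$ is semiconvex, the choice $v=DV_0(x)$, one-sided on $S$, gives $TV_0\ge V_0-C\tau^2$. Hence $V^\tau=V_0+O(\tau)$. Optimal trajectories leave the wall on one side or the other, and $V_0$ has a kink on $S$.

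**Theorem 2** (*Failure for an open set of problems*). *Let $p>d-1$. There are $c,\Lambda_0>0$ such that, for every $\Lambda_1>\Lambda_0$, some $\varepsilon>0$ has the following property. If*

$$\|\tilde g-g\|_{C^2}\le\varepsilon,\qquad \tau,\delta\le\varepsilon,\qquad \Lambda_0\le\Lambda\le\Lambda_1,$$

*then every minimizer $W$ for $\mathcal P(\tilde g)$ satisfies $\|W-V\|_{L^1}\ge c$.*

For least squares in the plane, this covers $\tau=\alpha\sqrt\delta$ for every small fixed $\alpha>0$.

### 4.2. Adding controls that are never optimal

To remove the upper bound on $\Lambda$ and the restriction on $p$, we add controls to $\mathcal P(g)$. Put

$$K=10+2\|g\|_\infty+2\operatorname{Lip}g,\qquad b=2K,\qquad A=4db^2,\qquad M=1+A/K.$$

Let $\chi\ge0$ be smooth, supported in $\{|x|\le1/10\}$, and equal to $A+b+1$ near the origin. Define

$$\kappa(z)=\frac{z}{1-e^{-z}},\qquad \psi(s,t)=t\,\kappa(s/t).$$

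With $z=s/t$, the partial derivatives of $\psi$ are $\kappa'(z)$ and $(z/2)^2/\sinh^2(z/2)$. Both lie in $[0,1]$, so $\psi$ extends to a Lipschitz function on $s,t\ge0$. Also $\psi(s,t)\ge t$.

The control space of the problem $\mathcal P^*$ is the disjoint union of four sets:

| Controls | Velocity $v$ | Reinforcement |
|---|---|---|
| quadratic | $\lvert v\rvert\le M_0$ | $g(x)-\chi(x)-\lvert v\rvert^2/2$ |
| rest | $0$ | $g(x)$ |
| axial | $\pm Me_i$, $1\le i\le d$ | $A-bM-b\lVert x\rVert_1$ |
| homing | $\lVert v\rVert_1\le dM$ | $-b-b\,\psi(\lVert x\rVert_1,\lVert v\rVert_1)$ |

The axial and homing controls satisfy

$$r(x,u)\le-K(1+|v|).\tag{2}$$

The fixed point $V^\tau$ of $\mathcal P(g)$ is bounded by $2\|g\|_\infty$ and has Lipschitz constant at most $2\operatorname{Lip}g$. By (2), axial and homing controls are strictly suboptimal for it. On the support of $\chi$ it vanishes, and resting is optimal. It is therefore also the fixed point for $\mathcal P^*$. Thus $\mathcal P^*$ satisfies (H1) and (H2), and its value function is $V_0$.

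**Theorem 3** (*Failure whenever $\Lambda$ is large*). *Let $1\le p<\infty$. There are $c,\varepsilon,\Lambda_0>0$ such that, if $\tau,\delta\le\varepsilon$ and $\Lambda\ge\Lambda_0$, every minimizer $W$ for $\mathcal P^*$ satisfies $\|W-V\|_{L^1}\ge c$.*

*Moreover, every sequence of such minimizers with $\tau,\delta\to0$ has a uniformly convergent subsequence. Every such limit is a generalized solution of* (1) *different from $V$.*

### 4.3. Outline of the proofs

Appendix C constructs, for each example, a function with a false goal at the origin and cost $O(\sigma^d)$. Minimizers cost no more than this.

Appendix B shows that such a cheap function cannot be close to $V_0$ when $\Lambda$ is large. Near some point of $S$, its residual would be so small that all greedy trajectories are almost straight, down to their first step. Then $TW$ has a sharp kink that crosses the mesh. No function of $X^\delta$ can follow this kink, so the cost is at least a constant times $\Lambda\delta^d$.

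### 4.4. Summary of the results

**Corollary 1.** *Let $d\ge2$, $1\le p<\infty$ and $(\tau_j,\delta_j)\to0$. The minimizers converge to the value function for every problem satisfying* (H1) *and* (H2)*, with any discount factor, if and only if*

$$\delta_j^{\,p+1-d}/\tau_j^{\,p}\to0.$$

*This holds for uniform convergence and for convergence in $L^1$.*

**Proof:** Sufficiency is Theorem 1. Suppose that $\Lambda$ stays away from zero along a subsequence. Multiply $f$, $r$ and $\rho$ in $\mathcal P^*$ by a constant $\alpha>0$. This preserves $V$ and the hypotheses. The minimizers of the new problem with step $\tau$ are those of $\mathcal P^*$ with step $\alpha\tau$. For small $\alpha$ we have $\alpha^{-p}\Lambda\ge\Lambda_0$ along the subsequence, and Theorem 3 applies. □

| Norm and dimension | Condition on the time step |
|---|---|
| $p=2$, $d=2$ | $\tau/\sqrt\delta\to\infty$ |
| $p=2$, $d\ge3$ | cannot be satisfied |
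| $p>d-1$ | $\tau/\delta^{1-(d-1)/p}\to\infty$ |
| $p\le d-1$ | cannot be satisfied |

The choice $\tau\asymp\delta$, which gives convergence when the equation is imposed at the vertices, violates the condition for every finite $p$. Raising the degree of the elements does not change the table.

*Remark.* The continuum of controls matters. Suppose that $U$ has $m$ elements and that $f$ does not depend on $x$. Iterate the inequality

$$|W-V^\tau|(x)\le\tau|R_W(x)|+\beta\max_u|W-V^\tau|(x+\tau f(u)).$$

At most $(k+1)^{m-1}$ translations occur after $k$ steps. Minkowski's inequality gives $\|W-V^\tau\|_{L^p}^p\le C\tau^{1-m}E(W)$. Under (H2), Lemma 3 below then yields convergence in $L^p$, in every dimension, if $\tau$ decreases slowly enough.

## 5. Conclusion and future work

Discretizing time gives a false goal a positive cost, but this cost can be lower than that of representing the true value function. Under (H1) and (H2), the comparison of the two gives the exact condition for convergence of the finite element minimizers. Since the results concern global minimizers, a better optimization algorithm would not remove the failure.

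Some questions remain. Theorem 3 uses exact ties between controls, whereas Theorem 2 is stable under perturbation but assumes that $\Lambda$ is bounded. We do not know whether a problem with entirely smooth data fails for all small time steps when $p=2$ and $d\ge3$. We do not claim that the exponent $1/(p+d)$ in Theorem 1 is optimal. Meshes fitted to the kinks, and sampling distributions that depend on the current policy, also remain to be studied.

## Appendix A: Proof of Theorem 1

### A.1. From the integrated residual to the pointwise residual

**Lemma 1.** *Assume* (H1) *and fix $C_0$. There is $C$ such that every $W\in X^\delta$ with $E(W)\le C_0\sigma^d$ satisfies*

$$\|W\|_\infty+\|R_W\|_\infty\le C,\qquad |W(x)-W(y)|\le C(\tau+|x-y|),\tag{A.1}$$

$$|R_W(x)|^{p+d}\le C\sigma^{-d}\int_{B(x,\sigma)}|R_W|^p.\tag{A.2}$$

**Proof:** Let $N=\|R_W\|_\infty$ and $G=\operatorname{Lip}W$. By contraction,

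$$\|W-V^\tau\|_\infty\le\frac{\tau N}{1-\beta}\le CN,\tag{A.3}$$

so $\|W\|_\infty\le C(1+N)$.

On each simplex $|D^2W|\le CG/\delta$, by equivalence of norms on polynomials. Hence there is a segment of length $c\delta$, with $c\le c_0$, along which $W$ increases with slope at least $G/2$. From its first point $x$, (H1) allows a step of length $c\sigma$ along the segment. Thus

$$TW(x)\ge\beta W(x)+\beta c\sigma G/2-C\tau,$$

which gives $G\le C(1+N)\tau/\sigma$. Since $\operatorname{Lip}(TW)\le C(G+\tau)$, we obtain $\operatorname{Lip}R_W\le C(1+N)/\sigma$.

For any $x$, it follows that $|R_W|\ge|R_W(x)|/2$ on a ball centered at $x$ of radius $c\sigma|R_W(x)|/(1+N)\le\sigma$. Therefore

$$|R_W(x)|^{p+d}\le C(1+N)^d\,\sigma^{-d}\int_{B(x,\sigma)}|R_W|^p.$$

At a maximum of $|R_W|$ this reads $N^{p+d}\le CC_0(1+N)^d$, so $N$ is bounded. This proves (A.2) and the first part of (A.1).

Finally, if $|x-y|\le c_0\tau$, then $W(x)\ge TW(x)-C\tau\ge W(y)-C\tau$. Subdividing a segment gives the second part of (A.1). □

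The lemma shows that the sublevel sets of the continuous function $E$ are bounded in $X^\delta$. Hence minimizers exist.

### A.2. Approximation from below

If $Y$ is Lipschitz, and differentiable at $x$, put

$$\omega_s(x)=\sup_{|z|\le s}|Y(x+z)-Y(x)-DY(x)\cdot z|.$$

Write $\langle\cdot\rangle_s$ for the average over $|z|\le s$.

**Lemma 2.** (i) *There is a piecewise linear $Y_\delta\in X^\delta$ with $Y_\delta\le Y$ and $\operatorname{Lip}Y_\delta\le C\operatorname{Lip}Y$, such that $Y-Y_\delta\le4\omega_{2\sqrt d\,\delta}$ wherever $Y$ is differentiable.*

(ii) *If $Y$ is differentiable at $x$ and semiconvex with constant $\lambda$ on $B(x,2s)$, then*

$$\omega_s(x)\le2^d\langle Y(x+z)-Y(x)\rangle_{2s}+C\lambda s^2.\tag{A.4}$$

**Proof:** (i) Let $IY$ be the linear interpolant. Lower its value at each vertex by the maximum of $|Y-IY|$ over the simplexes containing that vertex. The result lies below $Y$, and the corrections are $O(\delta\operatorname{Lip}Y)$. Interpolation preserves affine functions, so $|Y-IY|\le2\omega_{2\sqrt d\,\delta}(x)$ on every simplex meeting one that contains $x$. This proves (i).

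(ii) The function $F(z)=Y(x+z)-Y(x)-DY(x)\cdot z+\lambda|z|^2/2$ is convex and nonnegative on $B(0,2s)$. At a point of $B(0,s)$, it is at most its average over the ball of radius $s$ around that point, hence at most $2^d\langle F\rangle_{2s}$. □

**Lemma 3.** *Under* (H2)*, $\inf_{X^\delta}E\le C\delta^{p+1}/\tau^p$.*

**Proof:** Take $Y=V^\tau$ and $s=2\sqrt d\,\delta$. Being periodic and uniformly semiconvex, $Y$ is uniformly Lipschitz, so $\omega_{2s}\le C\delta$. The average in (A.4) has integral zero over the torus. Hence $\int\omega_{2s}\le C\delta^2$, and $\int\omega_{2s}^p\le C\delta^{p+1}$.

Let $Y$ be differentiable at $x$, and let $u$ be the optimal control given by (H2). Put $\Psi(z)=z+\tau f(z,u)$ and $y=\Psi(x)$. Then

$$\beta Y(\Psi(z))\le Y(z)-\tau r(z,u),$$

with equality at $z=x$. For small $\tau$, the inverse of $\Psi$ is $2$-Lipschitz and has bounded second derivatives. So $Y$ is touched from above at $y$ by a function differentiable there. Being semiconvex, $Y$ is differentiable at $y$, with the same gradient as that function.

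The inequality bounds $Y$ from above near $y$, and semiconvexity bounds it from below. Together they give

$$\omega_s(y)\le2\omega_{2s}(x)+C\delta^2.\tag{A.5}$$

By monotonicity and the choice of $u$,

$$0\le Y(x)-TY_\delta(x)\le(Y-Y_\delta)(y)\le4\omega_s(y).$$

Thus $|R_{Y_\delta}|\le C(\omega_{2s}+\delta^2)/\tau$ almost everywhere, and the bound follows. □

### A.3. Proof of Theorem 1

**Proof:** If $\Lambda\le1$, then $\tau\ge\delta$ and $\sigma=\delta$. By Lemma 3, a minimizer has cost at most $C\Lambda\delta^d$. Then (A.2) gives $\|R_W\|_\infty^{p+d}\le C\Lambda$, and (A.3) completes the proof. □

## Appendix B: The cost of staying close to the value function

**Lemma 4.** *For every $C_0$ there is $\varepsilon_0>0$ with the following property. Consider $\mathcal P^*$, or $\mathcal P(\tilde g)$ with $\|\tilde g-g\|_{C^2}\le\varepsilon_0$. If $\tau,\delta,1/\Lambda\le\varepsilon_0$, then every $W\in X^\delta$ with $E(W)\le C_0\sigma^d$ satisfies $\|W-V_0\|_{L^1}\ge\varepsilon_0$.*

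The proof occupies this appendix. The comparison of directions at successive scales in B.3 is the usual argument for the regularity of almost minimizing curves.

### B.1. Choice of a point on the kink

Suppose that the lemma is false. There is then a sequence, whose index we omit, along which

$$\tau,\delta\to0,\qquad \Lambda\to\infty,\qquad \tilde g\to g\text{ in }C^2,\qquad E(W)\le C_0\sigma^d,\qquad W\to V_0\text{ in }L^1.$$

For $\mathcal P^*$ we put $\tilde g=g$. The constants of Lemma 1 are uniform over these problems. By (A.1), both $W$ and $TW$ converge uniformly to $V_0$.

Along a subsequence, the measures $\sigma^{-d}|R_W|^p\,dx$ converge weakly to a finite measure $\mu$. Since $d\ge2$, we can choose $x^*\in S$ that is not an atom of $\mu$, and at which the unit normal $\nu^*$ of $S$ is not normal to any hyperplane of the mesh.

We consider paths of at most $\eta/\tau$ steps starting at a point $x_0\in B(x^*,\eta)$. They stay in $B(x^*,C\eta)$. In this appendix, $o(1)$ denotes a quantity that tends to zero, uniformly in $x_0$, when we first go to the limit along the sequence and then let $\eta\to0$.

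Put $q=p+d$. Let $z_1,\dots,z_n\in B(x^*,C\eta)$, with at most $C$ of these points in any ball of radius $\tau$. The balls $B(z_k,\sigma)$ have bounded overlap. By (A.2) and the choice of $x^*$, we have $\sum_k|R_W(z_k)|^q=o(1)$. Hölder's inequality gives

$$\sum_{k=1}^n|R_W(z_k)|\le o(1)\,n^{1-1/q}.\tag{B.1}$$

### B.2. Greedy trajectories are almost straight

Write $\kappa=\kappa(\tau)$, so that $1-\beta=\tau/\kappa$. Define $s>0$ by

$$s^2/2=W(x_0)/\kappa-\tilde g(x_0).$$

Since $V_0(x^*)-g(x^*)=1/2$, we have $s=1+o(1)$. For a control $u$ with velocity $v$, put

$$L(x,u)=s^2/2+\tilde g(x)-r(x,u).$$

Near $x^*$ we have $\chi=0$, so resting is the quadratic control $v=0$. For quadratic controls, $L=(s^2+|v|^2)/2$. For the others, (2) gives $L\ge5(1+|v|)$. Thus, for every unit vector $\nu$,

$$L-s\nu\cdot v\ \begin{cases}=\tfrac12|v-s\nu|^2&\text{for quadratic controls,}\\ \ge5&\text{for the others.}\end{cases}\tag{B.2}$$

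Suppose that $x$ and $y=x+\tau v$ are within $Cn\tau$ of $x_0$, where $n\ge1$. The definition of $T$ and (A.1) give

$$W(y)-W(x)\le\tau\,[W(y)/\kappa-r(x,u)-R_W(x)]=\tau\,[L(x,u)-R_W(x)+O(n\tau)].\tag{B.3}$$

Equality holds when $u$ is *greedy*, that is, when it attains the maximum in $TW(x)$.

Let $x_0,x_1,\dots$ be any greedy trajectory, with velocities $v_k$ and values $L_k$ of $L$. By (B.3), and (B.1) for a single point, each step increases $W$ by at least $\tau/4$. By (A.1),

$$|x_k-x_l|\ge c\tau|k-l|-C\tau.$$

Hence (B.1) applies to the trajectory. Moreover, for $n$ larger than a constant, $D_n=|x_n-x_0|$ is comparable to $n\tau$. Put $\nu_n=(x_n-x_0)/D_n$.

We compare the trajectory with the straight path from $x_0$ to $x_n$ in $n'=\lceil D_n/(s\tau)\rceil$ equal steps, made with quadratic controls. Its speed is $s+O(1/n)$. By (B.2), the sum of $L$ along it is at most $sD_n/\tau+C/n$. The bound (B.1) applies to this path too.

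Sum (B.3) along both paths, with equality along the greedy one. Since $\sum_{k<n}\nu_n\cdot v_k=D_n/\tau$, we get

$$\sum_{k<n}(L_k-s\nu_n\cdot v_k)\le\epsilon_n,\qquad \epsilon_n=\frac Cn+o(1)\,n^{1-1/q}+Cn^2\tau.\tag{B.4}$$

Velocities are bounded, so (B.2) implies

$$\sum_{k<n}|v_k-s\nu_n|^2\le C\epsilon_n.\tag{B.5}$$

### B.3. The direction of the first step

Apply (B.5) with $n$ and $2n$, and compare the first $n$ terms. This gives

$$|\nu_n-\nu_{2n}|\le C/n+o(1)\,n^{-1/(2q)}+C\sqrt{n\tau}.$$

Fix a large integer $n_0$, and let $n_1$ be the largest number $2^jn_0$ not exceeding $\eta/\tau$. Summing the three geometric series yields

$$|\nu_{n_0}-\nu_{n_1}|\le C/n_0+o(1).$$

At the largest scale, $D_{n_1}$ is comparable to $\eta$. From (B.1)–(B.3),

$$W(x_{n_1})-W(x_0)\ge(1-o(1))D_{n_1}.$$

Uniform convergence gives the same inequality for $V_0$. In $B(x^*,C\eta)$, the gradient of $V_0$ is within $C\eta$ of $\pm\nu^*$. It follows that $|\nu_{n_1}\cdot\nu^*|\ge1-o(1)$.

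Finally, $\epsilon_{n_0}\le C/n_0+o(1)$. By (B.2) and (B.4), the first control is quadratic and $|v_0-s\nu_{n_0}|^2\le2\epsilon_{n_0}$.

Let $0<\varepsilon<1/4$. Choose $n_0$ large, then $\eta$ small, and then go far enough along the sequence. We have proved:

> Every greedy control at every point of $B(x^*,\eta)$ is quadratic, and its velocity is within $\varepsilon$ of $\nu^*$ or of $-\nu^*$.

### B.4. The kink of $TW$

Let $Z=TW-\tau\tilde g$. Let $v$ be greedy at $x\in B(x^*,\eta)$. The point $x+\tau v$ can also be reached from $x+z$ when $|z|\le\tau/2$. Therefore

$$Z(x+z)\ge Z(x)+v\cdot z-|z|^2/(2\tau).$$

So $Z$ is semiconvex with constant $1/\tau$ on this ball, and $DZ=v$ wherever $Z$ is differentiable. In particular, $Z$ is $\varepsilon$-Lipschitz in directions orthogonal to $\nu^*$.

Consider $\zeta(t)=Z(x^*+x'+t\nu^*)$, where $x'\perp\nu^*$ and $|x'|,|t|\le\eta/2$. For almost every $x'$, the derivative $\zeta'$ is within $\varepsilon$ of $\pm1$ almost everywhere. Since $\zeta'+t/\tau$ is nondecreasing, $\zeta'$ cannot pass from positive to negative values.

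For small $\eta$, the convergence $Z\to V_0$ gives $\zeta(\pm\eta/4)>\zeta(0)$. Hence $\zeta'$ changes sign exactly once, at some $|t|\le\eta/4$. Let $\xi$ be the corresponding point. Far enough along the sequence, $\tau\operatorname{Lip}\tilde g\le\varepsilon$, and

$$\big|TW(x)-TW(\xi)-|\nu^*\cdot(x-\xi)|\big|\le3\varepsilon\delta\qquad\text{on }B(\xi,\delta).\tag{B.6}$$

On the other hand, there is $c_1>0$, depending only on $\nu^*$, $p$, $d$ and the degree, such that for every $\xi$,

$$\inf_{Q\in X^\delta}\big\|Q-|\nu^*\cdot(x-\xi)|\big\|_{L^p(B(\xi,\delta))}\ge c_1\delta^{1+d/p}.\tag{B.7}$$

To prove this, rescale to the unit mesh in $\mathbb R^d$. By the choice of $\nu^*$, the hyperplane through $\xi$ orthogonal to $\nu^*$ meets the interior of a simplex inside $B(\xi,1/2)$. On a small ball around such a point, $|\nu^*\cdot(x-\xi)|$ has positive distance from the polynomials of the given degree. This distance stays bounded below when $\xi$ moves slightly. Periodicity and compactness give (B.7).

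Choose $\varepsilon$ so that $3\varepsilon|B(0,1)|^{1/p}\le c_1/2$, and fix $\eta$ accordingly. By (B.6) and (B.7), each ball $B(\xi,\delta)$ contributes at least $(c_1/2)^p\delta^{p+d}/\tau^p$ to $E(W)$. Varying $x'$ gives at least $c(\eta/\delta)^{d-1}$ disjoint balls. Thus

$$C_0\delta^d\ge E(W)\ge c\,\eta^{d-1}\Lambda\,\delta^d.$$

This contradicts $\Lambda\to\infty$ and proves Lemma 4. □

## Appendix C: Proofs of Theorems 2 and 3

### C.1. A false goal inside the wall

View $g$ as a function of the radius $t$. Put $w(t)=\frac12(2/5-t)_+^2$ for $t\ge3/10$, and continue $w$ down to $t=0$ by

$$w'=-\sqrt{2(w-g)}.$$

The continuation exists, because $w>0\ge g$ along it and the right side has sublinear growth. Let $A_0=w(0)>0$. The function $\Phi(x)=w(|x|)$ is $C^1$ on $\mathbb T^d\setminus\{0\}$, where it solves

$$\Phi=g+\tfrac12|D\Phi|^2.\tag{C.1}$$

We now build its analogue in discrete time. Assume $\|\tilde g-g\|_{C^2}\le\min(1,A_0/4)$. For a periodic function $Y$, let $Y^+$ equal $A_0$ on $\mathbb Z^d$ and $Y$ elsewhere. Let $Y$ be the fixed point of the contraction defined by

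$$Y(x)=\tau\tilde g(x)+\sup_{y\in\mathbb R^d}\Big[\beta Y^+(y)-\frac{|y-x|^2}{2\tau}\Big].\tag{C.2}$$

This contraction preserves the inequality $Y\le A_0$. Hence

$$-C\le Y\le A_0-\tau A_0/4,\qquad Y(0)\ge A_0-C\tau.\tag{C.3}$$

In particular $Y^+\ge Y$, and the supremum in (C.2) is attained.

Steps of length at most $\tau$ show that $|Y^+(x)-Y^+(y)|\le C(\tau+|x-y|)$. Comparing an optimal $y$ with $y=x$ then gives $|y-x|\le M_0\tau$, for a constant $M_0\ge3$ depending only on $g$. **This fixes $M_0$.** It also shows that $Y$ is uniformly Lipschitz.

As $\tau\to0$ and $\tilde g\to g$, every uniform limit of $Y$ equals $A_0$ at the origin. By monotonicity and consistency, it is a viscosity solution of (C.1) elsewhere. The comparison principle on $\mathbb T^d\setminus\{0\}$ gives $Y\to\Phi$ uniformly.

Next, take an optimal path $x_0=x,x_1,\dots$ for (C.2), and let $n=\max(1,\lfloor|x|/(2M_0\tau)\rfloor)$. The points $x_1,\dots,x_{n-1}$ avoid the origin. Replacing $x_k$ by $x_k+(1-k/n)z$ for $k\le n$ gives a lower bound for $Y(x+z)$ that is exact at $z=0$. Its Hessian in $z$ is at least $-C(n\tau+1/(n\tau))$. Thus $Y$ is semiconvex near $x$ with constant

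$$\lambda(x)=\frac{C}{|x|+\tau}.$$

This function has bounded integral because $d\ge2$. Its values at points within $C\tau$ of each other are comparable.

### C.2. Proof of Theorem 2

**Proof:** Let $\tau,\delta\to0$ and $\tilde g\to g$ in $C^2$, with $\Lambda\le\Lambda_1$. Then $\tau/\delta\to\infty$, so $\sigma=\delta$. Note also that $p>1$. Put $s=2\sqrt d\,\delta$, and define $\omega$ from the function $Y$ of C.1. We first show that

$$\int(\omega_{2s}+\lambda\delta^2)^p=o(\delta^{p+1}).\tag{C.4}$$

We have $\int(\lambda\delta^2)^p\le C(\delta/\tau)^{p-1}\delta^{p+1}$. Also $\omega_{2s}\le C\delta$, and $\int\omega_{2s}\le C\delta^2$ by (A.4).

Away from the origin, the functions $Y$ are locally uniformly semiconvex and tend to a $C^1$ function, so their gradients converge locally uniformly. Hence, for fixed $\eta>0$, we have $\omega_{2s}=o(\delta)$ outside $B(0,\eta)$. This region contributes $o(\delta^{p+1})$.

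Near the origin, multiply (A.4) by a cutoff $\zeta\ge0$ equal to $1$ on $B(0,\eta)$ and supported in $B(0,2\eta)$, with $|D\zeta|\le C/\eta$. Use the symmetry of the average and the identity

$$\int\zeta(x)[Y(x+z)+Y(x-z)-2Y(x)]\,dx=-\int[\zeta(x+z)-\zeta(x)][Y(x+z)-Y(x)]\,dx.$$

This gives $\int_{B(0,\eta)}\omega_{2s}\le C\eta^{d-1}\delta^2$. Since $\eta$ is arbitrary, (C.4) follows.

Let $\theta$ be the piecewise linear function equal to $1$ at the origin and to $0$ at the other vertices. Barycentric coordinates give, for $y\in[-1/2,1/2]^d$,

$$1-\theta(y)\ge\min(1,\|y\|_\infty/\delta).\tag{C.5}$$

Define

$$\widehat W=Y_\delta+(A_0-Y_\delta(0))\,\theta.$$

By (C.3) and $0\le Y-Y_\delta\le C\delta$, the coefficient of $\theta$ lies between $c\tau$ and $C\tau$.

We claim that $T\widehat W\le Y$. Consider a step from $x$ to $y$. If $\theta(y)=0$, use $\widehat W(y)\le Y(y)$. Otherwise, taking the representative of $y$ near zero,

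$$\widehat W(y)\le A_0-(c\tau/\delta-C)|y|,\qquad \frac{|x|^2-|y-x|^2}{2\tau}\le C|y|.$$

For large $\tau/\delta$, this step is no better than the step to the origin in (C.2). This proves the claim.

Now let $Y$ be differentiable at $x$, with optimal successor $y$ in (C.2). If $y$ is the origin, then $T\widehat W(x)=Y(x)$. If not, the argument for (A.5), with the local constant $\lambda$, gives

$$Y(x)-T\widehat W(x)\le(Y-Y_\delta)(y)\le C(\omega_{2s}(x)+\lambda(x)\delta^2).$$

Consequently $|R_{\widehat W}|\le C\theta+C(\omega_{2s}+\lambda\delta^2)/\tau$ almost everywhere. By (C.4),

$$E(\widehat W)\le(C+o(1)\Lambda_1)\,\delta^d,$$

where $C$ does not depend on $\Lambda_1$.

For small $\varepsilon$, minimizers therefore cost at most $(C+1)\sigma^d$. Apply Lemma 4 with $C_0=C+1$, and take $\Lambda_0=1/\varepsilon_0$ and $\varepsilon\le\varepsilon_0/2$. Since $\|V-V_0\|_\infty\le\|\tilde g-g\|_\infty$, the theorem holds with $c=\varepsilon_0/2$. □

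### C.3. A false goal that the mesh represents exactly

**Lemma 5.** *For $\mathcal P^*$ and small $\tau,\delta$, we have $\min_{X^\delta}E\le C\sigma^d$.*

**Proof:** With $\kappa=\kappa(\tau)$, define

$$a=\kappa\,[A-bM(1-\beta\kappa)],\qquad F(x)=a-b\kappa\|x\|_1,\qquad \ell=\frac{\tau b+(1-\beta)a}{\beta}.$$

We have $0\le1-\beta\kappa\le\tau/2$ and $a=A+O(\tau)$. For small $\tau$,

$$F\ge2db^2,\qquad \tau db^2\le\beta\ell\le\tau(A+b+1).$$

Since $1/\delta$ is even, $F\in X^\delta$. We estimate the terms in the maximum defining $T(F+\ell\theta)(x)$, writing $y=x+\tau v$.

*Quadratic controls and rest.* Since $b\|v\|_1-|v|^2/2\le db^2/2$,

$$\tau(g(x)-|v|^2/2)+\beta F(y)\le F(x)-(1-\beta)F(x)+\tau db^2/2\le F(x).$$

If a quadratic control reaches the support of $\theta$, then $x$ is near the origin and $\tau\chi(x)\ge\beta\ell$. So quadratic controls give at most $F(x)$. Resting gives at most $F(x)+\beta\ell\theta(x)$.

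*Axial controls.* The definition of $a$ gives

$$\tau r+\beta F(y)=F(x)-\beta b\kappa\,(\|y\|_1-\|x\|_1+M\tau)\le F(x).$$

Outside the cube $Q=(-M\tau,M\tau)^d$, some axial control gives equality. The term $\ell\theta$ adds $\beta\ell\theta(y)$.

*Homing controls.* We have $\tau\psi(t,t/\tau)=\kappa t$ and $\tau\|v\|_1\ge\|x\|_1-\|y\|_1$. As $\psi$ is nondecreasing and $1$-Lipschitz in its second variable,

$$\tau\psi(\|x\|_1,\|v\|_1)\ge\kappa\|x\|_1-\|y\|_1.$$

Therefore

$$\tau r+\beta(F+\ell\theta)(y)\le F(x)-\beta\ell(1-\theta(y))+b(1-\beta\kappa)\|y\|_1\le F(x).$$

The last inequality uses $1-\theta(y)\ge\|y\|_1/d$, which follows from (C.5). For $x\in Q$, the velocity $v=-x/\tau$ is admissible and gives equality throughout.

Together these estimates show that $F\le T(F+\ell\theta)\le F+\ell$. They also show that $T(F+\ell\theta)=F=F+\ell\theta$ outside the support of $\theta$ and its $2d$ translates by $\pm M\tau e_i$. Since $\ell\le C\tau$, we obtain $E(F+\ell\theta)\le C\delta^d$.

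The same estimates give $F-\ell\le TF\le F$, with $TF=F$ outside $Q$. Hence $E(F)\le C\tau^d$. One of the two functions has cost at most $C\sigma^d$. □

### C.4. Proof of Theorem 3

**Proof:** Lemmas 4 and 5 give the lower bound on $\|W-V\|_{L^1}$. By (A.1), a sequence of minimizers $W_j$ has a uniformly convergent subsequence, and any such limit $W_\infty$ is Lipschitz and differs from $V$.

Passing to a further subsequence, let $\mu$ be the weak limit of $\sigma_j^{-d}|R_{W_j}|^p\,dx$. If $x$ is not an atom of $\mu$, then (A.2) gives $R_{W_j}(x_j)\to0$ whenever $x_j\to x$.

Let $\phi$ be a $C^1$ function such that $W_\infty-\phi$ has a strict local maximum at such a point $x$. Choose maxima $x_j\to x$ of $W_j-\phi$ over a fixed neighborhood of $x$. As in Barles and Souganidis (1991), monotonicity gives

$$R_{W_j}(x_j)\ge W_\infty(x)-\max_u\,[D\phi(x)\cdot f(x,u)+r(x,u)]-o(1).$$

This is the viscosity sub-solution inequality at $x$. Local minima give the super-solution inequality in the same way.

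At a point of differentiability, $W_\infty$ is touched strictly from both sides by $C^1$ functions. So (1) holds at every such point that is not an atom of $\mu$. The atoms form a countable set, and $W_\infty$ is a generalized solution. □
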